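# Undecidability of Blocking under Alternate Routing and Delay-Constrained Widest-Shortest-Path Routing in High-Bandwidth Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the capacities and demands of a loss network grow in proportion, optimal routing is described by a linear program and fixed routing by a convex program. We show that no computable description exists for the rule that sends each flow along a shortest feasible path. The candidate paths may be given as lists (fixed alternate routing), or may be all paths that meet a delay bound (which covers delay-constrained Widest-Shortest-Path routing). For every $\varepsilon>0$ we construct one network, with Poisson arrivals, unit-bandwidth flows and exponential holding times, in which only a single arrival rate varies. Given that rate, it is undecidable whether the overall blocking probability tends to zero or is asymptotically at least $1-\varepsilon$. This holds in steady state and over a fixed time interval from the empty state. It holds although link states are exact and a static scheme carries the demand with exponentially small blocking.

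## 1 Introduction

Many Quality of Service (QoS) routing schemes choose a path from the current link states. A standard example is Widest-Shortest-Path (WSP) routing, which takes a feasible path with the fewest hops and breaks ties by available bandwidth. A designer needs to know how much traffic such a scheme will block. The exact Markov chain is too large to solve, so one scales capacities and demands by a factor $c$ and looks for a simple description as $c\to\infty$.

Lin and Shroff [10] based their approach to QoS routing on such a description. In their scheme, an optimization problem predicts the operating point. They regarded schemes such as WSP as apparently intractable, especially with stale link states, and evaluated them by simulation. This leaves open whether WSP also becomes predictable in the limit, by some method not yet found.

In this paper, we prove that it does not, even with exact link states, when the candidate paths are specified by lists or by a delay bound. The result has three features.

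(1) *Even rough prediction is impossible.* No algorithm separates vanishing blocking from blocking of at least $1-\varepsilon$.

(2) *One network suffices.* For each $\varepsilon$, the graph, the capacities and all arrival rates but one are fixed. The demand always fits within half the capacity of every link.

(3) *No long time scale is needed.* The two cases already differ over a bounded number of holding times from the empty state.

This is a worst-case result, and the network is large and specially built. It does not cover WSP over all paths of a graph without any delay constraint.

### 1.1 Related Work

For fixed routing, Kelly [8] obtained the limiting blocking probabilities from a convex program. For optimal routing, the limit is a linear program [9, 10]. Hunt and Kurtz [7] described fluid limits of controlled loss networks through a fast process of free capacities, and Hunt [6] showed that these limits can behave pathologically. Alternate routing can also cause bistability and slow mixing [5, 13]. See [15] for a survey. None of these phenomena rules out an algorithm for the limit.

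The closest hardness result that we know for loss networks is due to Louth, Mitzenmacher and Kelly [11]. They showed that computing blocking probabilities is #P-complete, and that approximating them is intractable unless RP = NP. There the network is part of the input and the problem is decidable. Our result concerns the large-capacity limit of one network.

Gamarnik [2] used counter machines to prove undecidability results on the stability and fluid limits of constrained random walks. He also showed that their stationary probabilities cannot be compared exactly with a threshold, although they can be approximated when a Lyapunov function is given [3]. Stability is undecidable for deterministic priority networks with finite and infinite buffers [4], and so is stationarity for signed Hawkes processes [1].

We take the use of counter machines from this line of work. The representation of a machine by tokens is standard, and simulation with small error probability is known for stochastic chemical reactions [14]. Our setting has two further obstacles. Every flow departs at a random time, which erases the step it recorded. Moreover, every capacity and rate is proportional to $c$, so the data supply no single token with which to start.

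Section 2 gives the model and the main result. Section 3 builds the network, and Section 4 derives the theorem from three propositions on its behavior. We then conclude. The remaining proofs are in the Appendix.

## 2 Undecidability of Blocking in Large Networks

### 2.1 The Model

We use the loss network model of [10] on a directed graph. Link $l$ has capacity $cR^l$. Flows of class $i$ have a given source and destination, and arrive as a Poisson process of rate $c\lambda_i$. The numbers $R^l$ and $\lambda_i$ are positive rationals, and $c$ runs over the positive integers that make all capacities integral. An admitted flow holds one unit on each link of its path for an independent exponential time of mean 1.

A path is *feasible* if none of its links is full. A *shortest-feasible-path scheme* routes each arrival on a feasible candidate path with the fewest hops, and blocks it if there is none. Ties may be broken by any rule that depends on the current state, such as that of WSP. We consider two settings.

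- **Lists.** Each class has a list of candidate paths with distinct hop counts. The scheme is then classical fixed alternate routing.
- **Delay bound.** Each link has a fixed nonnegative delay. The candidates are all paths whose total delay is within a bound common to all classes.

The state is a finite Markov chain that can always reach the empty state, so it has a unique stationary distribution.

One arrival rate will be a parameter $\theta\in(0,1]$. Let $B_c(\theta)$ be the stationary fraction of all arrivals that are blocked. For a network started empty, let $B_c(\theta,t)$ be the expected number of arrivals blocked in $[0,t]$, divided by the expected number of arrivals.

### 2.2 The Main Result

Put $\theta_m=2^{-m^2}$.

**Theorem 1** *Let $\mathcal H\subseteq\mathbb N$ be recursively enumerable and let $0<\varepsilon<1$. In each of the two settings, there are a network with parameter $\theta$ and constants $m_0,t_0$ with the following properties.*

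*(a) For every $\theta\in(0,1]$, a static routing loads every link to at most half its capacity. Its blocking probability is exponentially small in $c$.*

*(b) If $m\ge m_0$ and $m\notin\mathcal H$, then under every shortest-feasible-path scheme,*
$$\lim_{c\to\infty}B_c(\theta_m)=0,\qquad \lim_{c\to\infty}B_c(\theta_m,t)=0\quad\text{for all }t>0.$$

*(c) If $m\ge m_0$ and $m\in\mathcal H$, then under every such scheme,*
$$\liminf_{c\to\infty}B_c(\theta_m)\ge1-\varepsilon,\qquad \liminf_{c\to\infty}B_c(\theta_m,t)\ge1-\varepsilon\quad\text{for all }t\ge t_0.$$

**Corollary 2** *Let $\mathcal H$ be the halting set, and take the network of Theorem 1.*

*1) For every algorithm that maps each rational $\theta\in(0,1]$ to a rational prediction $F(\theta)$, there are infinitely many $m$ with*
$$\liminf_{c\to\infty}|B_c(\theta_m)-F(\theta_m)|\ge(1-\varepsilon)/2.$$

*2) In the list setting with $\varepsilon<1/4$, there is no computable $c_0(m)$ such that $|B_c(\theta_m)-B_{c'}(\theta_m)|\le1/4$ for all $m\ge m_0$ and $c,c'\ge c_0(m)$.*

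**Proof:** We may build the network with a smaller, rational $\varepsilon$. If Part 1 failed, comparing $F(\theta_m)$ with $(1-\varepsilon)/2$ would decide $\mathcal H$ for all large $m$. If Part 2 failed, we could decide it by solving the finite chain at one $c\ge c_0(m)$ and comparing $B_c(\theta_m)$ with $1/2$. *Q.E.D.*

*Remark:* The constant prediction $1/2$ has error at most $1/2$, so no algorithm does appreciably better in the worst case. Part 2 says that one cannot compute how large a simulated network must be to represent all larger ones.

The proof of Theorem 1 has three ideas. First, overflow from a pair of saturated links tests a linear inequality between numbers of flows. Such tests can run a counter machine for about $\sqrt c$ steps, until departures corrupt it.

Second, departures supply the missing token and a deadline. A rare coincidence of four departures creates exactly one start token. A later coincidence of two departures signals a timeout. This comes after any halting computation has finished, and before corruption begins.

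Third, the outcome is stored in self-sustaining populations of order $c$. These control a class that can crowd out almost all traffic. The whole process restarts after a time of order $c^2$, which gives the result in steady state.

## 3 The Construction

Until Section 3.4, a path is simply a set of links, and each class tries its list in order.

### 3.1 Programs

A *program* has finitely many *types* and *rules*. The name of a type also denotes the number of its flows in progress.

A rule for type $k$ has one or more *guards* $G>0$. Each $G$ is a linear form in the counts, with coefficients in $\{-1,0,1\}$ and coefficient $-1$ on $k$. One guard, the *ignition guard*, also has a constant term $\delta c$, where $\delta$ is a small rational. Each rule has rate $1$ (*fast*), $\delta$ (*slow*) or $\theta$, to be multiplied by $c$.

A program is realized as follows.

- Each guard $p$ of each rule has its own pair of links $p^+,p^-$, both of capacity $2c$. For the ignition guard the capacities are $4c$ and $(4+\delta)c$.
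- The *filler path* of $p$ is $\{p^+,p^-\}$. A filler class of rate $10c$ tries this path.
- The *type path* of $k$ contains $p^+$ whenever $k$ has coefficient $+1$ in $p$, and $p^-$ whenever it has coefficient $-1$. It also contains a private link, whose capacity is the *cap* of $k$. Caps equal $2\delta c$ unless stated otherwise.
- Each rule is a class. It tries the filler paths of its own guards, and then its type path. Only flows on the type path count toward the type.
- The list of each filler class and rule class ends with a private *bypass* link of capacity $20c$.

We take $\delta$ so small that the caps sum to at most $c$. Flows on a filler path use both of its links, so
$$\operatorname{free}(p^-)-\operatorname{free}(p^+)=G_p. \tag{1}$$

Suppose that a rule admits a flow on its type path, and let $p$ be one of its guards. Then the filler path of $p$ was infeasible while $p^-$ was not full. Hence $p^+$ was full, and (1) gives $G_p\ge1$. Thus *a rule admits a flow of its type only when all its guards hold.*

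### 3.2 The Counter Machine

A counter machine has finitely many states and counters. Its instructions increment a counter, do nothing, or test a counter and decrement it if it is positive. Such machines compute all partial recursive functions [12].

Fix a machine that acts as follows when its first two counters start at $X,Y\ge1$ and the others at zero. It computes $Q=\lfloor X/Y\rfloor$ by repeated subtraction and clears its other counters, in $O(X+Y)$ steps. If $Q\ge1$, it then halts exactly when the integer nearest to $\sqrt{\log_2Q}$ belongs to $\mathcal H$.

View the machine as a directed graph. A test state has a decrement edge and a zero edge. By inserting idle instructions, we arrange that there are no self-loops and that test states are entered only by idle edges. Add one idle edge $h$ from the halting state to a new final state.

### 3.3 The Program

We display a rule by its guards, with the admitted type on the left. A *ring* $(k_1,\dots,k_r)$ with *catalyst* $K$ consists of the $r$ rules
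$$k_1<k_r+K,\qquad k_i<k_{i-1}\quad(2\le i\le r).$$
With a positive catalyst, a ring grows to its cap. With zero catalyst, it only repairs its losses, and eventually dies out.

Rules are fast unless stated otherwise.

- **P1) Timer.** The ring $(w_1,w_2,w_3)$ with catalyst $0$, and the ignition rule $w_1<\delta c-f_1$.
- **P2) Power.** The ring $(g_1,g_2)$ with catalyst $w_1+w_2+w_3$.
- **P3) Watchdog.** The ring $(f_1,f_2)$ with catalyst $\Xi$, the sum of the counts of all types other than $f_1,f_2$.
- **P4) Leaders and followers.** For $i=1,\dots,7$, the slow rule $u_i<g_1$ and the fast rule $v_i<u_i$. We call $u_i$ a leader and put $E_i=v_i-u_i$.

Each remaining rule, for a type $k$, has the additional *power guard* $k<g_1$.

- **P5) Start and stop.** One rule with the four guards $s<E_1,\dots,s<E_4$, and one rule with the two guards $s'<s$ and $s'<E_5$.
- **P6) Input.** The rings $(x_1,x_2)$ and $(y_1,y_2)$, both with catalyst $s-s'$. The rule for $y_1$ has rate $\theta$.
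- **P7) Machine.** Each edge $e$ of the machine is a type. For a state $q$ and a counter $j$, define
$$P_q=\mathbf 1_{\{q\text{ initial}\}}s'+\sum_{e\text{ into }q}e-\sum_{e\text{ out of }q}e,$$
$$C_j=\mathbf 1_{\{j=1\}}x_1+\mathbf 1_{\{j=2\}}y_1+\sum_{e\text{ increments }j}e-\sum_{e\text{ decrements }j}e.$$
An idle or increment edge out of $q$ has guard $P_q>0$. A decrement edge has guards $P_q>0$ and $C_j>0$. A zero edge has guard $P_q-C_j>0$. The rule for $h$ is slow, and the cap of $h$ is $\delta c$.
- **P8) Timeout.** The ring $(b_1,b_2,b_3)$ with catalyst $b_2$, and a seed rule with the three guards $b_1<s$, $b_1<E_6$, $b_1<E_7$.
- **P9) Acceptance.** The ring $(a_1,a_2,a_3)$ with catalyst $a_2$, and the seed rule $a_1<h-b_1$.
- **P10) Output.** The rule $d<a_1$.

The conventions of Section 3.2 ensure that the guards in P7 have the required coefficients.

### 3.4 The Output Links and the Graph

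Fix $\gamma\le\varepsilon/6$ with $1/\gamma$ an integer. Add $N$ *victim links* of capacity $2\eta c$. Each has its own class of rate $\eta c$, whose only path is that link. In the list of the output rule, replace the type path by all its unions with $\gamma N$ victim links, in any order. Flows on these paths count as type $d$.

The small rational $\eta$ is chosen in Section 4.3. We then take $N$ to be a multiple of $1/\gamma$ so large that victim classes offer at least a fraction $1-\gamma$ of all traffic, for every $\theta\le1$.

Sending each victim class to its link and every other class to its bypass loads each link to at most one half. A Poisson tail bound then gives Theorem 1(a).

Appendix D turns these link sets into paths of a directed graph, and shows that the delay-bound setting reduces to the list setting.

## 4 Behavior of the Network

Put $\ell=\log^2c$, and call $1/c$ time units a *tick*. An event holds *with overwhelming probability* if it fails with probability $O(c^{-A})$ for every $A$. The notation $\tilde O$ hides powers of $\log c$. Constants may depend on $\theta$ unless we say otherwise, and $c$ is always large.

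### 4.1 Sweeps

Give each type and each filler path one departure clock of rate 1 for each unit of its cap or capacity. An event of the $j$-th clock ends the $j$-th oldest flow there, if one exists. The *core events* are the events of these clocks and the arrivals of filler and rule classes. The *noise events* are the events of type departure clocks and the arrivals of slow rules.

Let $z_p$ be the smaller free capacity of $p^+$ and $p^-$. Let $\sigma_0$ be the first time by which every $z_p$ has visited zero.

Define $Z_p$ to start at zero, to rise by one at every event of a departure clock of filler path $p$ or of any type, and to fall by one, if positive, at every arrival of filler class $p$. Checking each kind of event shows that $z_p\le Z_p$ from time $\sigma_0$ on.

A *turn* of a rule is the following string of consecutive core events:

1. for each guard $p$ not belonging to the rule, an event of one of the first $c$ departure clocks of filler path $p$;
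2. an arrival of the rule's class;
3. one arrival of each filler class.

A *sweep* starts when all $Z_p$ are zero and consists of consecutive turns of all fast rules, in the order of Section 3.3. A *full sweep* does the same for all rules.

Consider a turn of either kind of sweep after $\sigma_0$. It starts with all $z_p=0$, so each filler path carries at least $c$ flows. Step 1 frees a unit on both links of every pair except the rule's own. The rule's own filler paths remain infeasible, and by (1) its own links $p^-$ have room if its guards hold. Step 3 restores $Z=0$.

Therefore, *in its turn a rule admits a flow whenever its guards hold and its type is below its cap.* The output rule also needs $\gamma N$ victim links that are not full. No other count changes during the turn.

To count sweeps, we select disjoint ones greedily in time. Full sweeps are selected separately in the same way.

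**Proposition 3** *There is $\kappa>0$, depending only on the list of rules, such that for every sufficiently small $\delta$ there is $\kappa'>0$, independent of $\theta$, with the following property. Suppose that the initial number of flows of each class $i$ is stochastically at most Poisson$(c\lambda_i)$. Then, with overwhelming probability, the following hold during $[0,c^4]$.*

*(R1) In every interval of $t$ ticks, the number of sweeps minus the number of noise events is at least $\kappa t-\ell$.*

*(R2) Every such interval contains at least $\kappa'\theta t-\ell$ full sweeps, and at most $2\lambda t+\ell$ arrivals of any rule of rate $\lambda$.*

*(R3) $\sigma_0\le1$. If the network starts empty, no type flow is admitted before $\sigma_0$.*

*(R4) No flow stays for time $\ell$, no bypass is full, and no victim class has $2\eta c$ flows.*

*(R5) None of the rings in P1–P3, of length $r$, stays nonempty for time $c^{r-1}\ell$ while its catalyst is zero and no ignition occurs.*

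*Moreover, for each $\gamma>0$ there is $M$, independent of $\theta,\eta,N$ and $c$, such that any given interval of $M$ ticks contains a sweep with probability at least $1-\gamma$.*

The hypothesis covers both the empty start and the stationary start, by comparison with infinite-server queues. Fix such a $\delta<\kappa/2$, and write $\mathcal R$ for the event (R1)–(R5). Fix $D=O(\ell)$ so that $\kappa D/2>\ell$ and, on $\mathcal R$, every interval of $D/2$ ticks contains two sweeps and a full sweep.

### 4.2 Runs

A *run* is a maximal time interval on which $\Xi>0$. When $\Xi=0$, only ignition can increase it. For a run that starts at time $\sigma$, let $\tau$ be the first later time at which the timer ring is empty.

Call an event of the first departure clock of $w_1$, $w_2$ or $w_3$ *critical*. Critical events have total rate $3/c$ per tick.

**Proposition 4** *On $\mathcal R$, the following hold between times $\sigma_0$ and $2c^3$.*

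*1) A gap between runs lasts $O(c\ell)$ time, and a run lasts $O(c^2\ell)$ time. If $\sigma\ge\sigma_0$ and $\tau\ge\sigma+1$, the run ends by $\tau+O(c\ell)$.*

*2) If $\sigma\ge\sigma_0$, then $[\sigma,\tau]$ contains either a critical event within $D$ ticks of $\sigma$, or three critical events within $2D$ ticks.*

Now let $\theta=\theta_m$. Call a run *correct* if $\tau\ge\sigma+1$ and the applicable condition holds:

- if $m\notin\mathcal H$, then $d=0$ on $[\sigma,\tau)$;
- if $m\in\mathcal H$, then $a_1>\delta c$ and $g_1>\delta c$ on $[\sigma+1,\tau)$.

**Proposition 5** *There is $m_0$ such that the following holds for $m\ge m_0$. Given the history at the start $\sigma\in[\sigma_0,c^3]$ of a run, the probability that $\mathcal R$ holds and the run is not correct is at most $c^{-0.03}$.*

The three propositions are proved in Appendices A–C.

### 4.3 Proof of Theorem 1(b) and (c)

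Call a time *good* if it lies in $[\sigma+1,\tau)$ for a correct run with $\sigma\ge\sigma_0$.

*Most times are good in steady state.* Start in stationarity, and let $\bar n$ be the expected number of runs that start in $[\sigma_0,c^3]$. On $\mathcal R$, each of them ends before $2c^3$ and contains one of the two patterns of Proposition 4.

The first pattern has conditional probability at most $3D/c$ for each run. The expected number of occurrences of the second pattern in $2c^4$ ticks is $O(c^4D^2/c^3)$. The complement of $\mathcal R$ contributes $o(1)$, because there are no more runs than arrivals of the ignition class. Hence
$$\bar n\le(3D/c)\,\bar n+\tilde O(c),\qquad\text{so}\qquad\bar n=\tilde O(c).$$
By Propositions 4 and 5, the expected time in $[0,c^3]$ that is not good is at most
$$\tilde O(c^2)+\bar n\,\tilde O(c)+c^{-0.03}\,\bar n\,\tilde O(c^2)=o(c^3). \tag{2}$$
The first term covers the initial segment. The second covers the gaps and the two ends of each correct run. The third covers the incorrect runs.

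*The empty start.* On $\mathcal R$, the first run starts at or after $\sigma_0$. It starts before time 2, since the first sweep after $\sigma_0$ causes an ignition if none has occurred. Fix $t$. By Propositions 4 and 5, with probability $1-o(1)$ this run is correct and has $\tau>t$. In that case all of $[3,t]$ is good.

*The case $m\notin\mathcal H$.* By (R4), an arrival can be blocked only while $d>0$. In steady state, (2) shows that this has probability $o(1)$. From the empty start, $d=0$ throughout $[0,t]$ with probability $1-o(1)$. Since arrivals are Poisson, (b) follows.

*The case $m\in\mathcal H$.* Take $M$ from Proposition 3, and choose
$$\eta\le\min\{\gamma\delta/2,\ \gamma^2/(9M)\}.$$
The victim capacities force $d\le2\eta c/\gamma\le\delta c$. At good times, the output rule therefore satisfies its guards and is below its cap.

Divide a horizon $[0,t]$, with $t\ge1$, into blocks of $M$ ticks. Discard three kinds of blocks.

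- *Blocks without a sweep.* Their expected fraction is at most $\gamma$.
- *Blocks in which a type $d$ flow is admitted or departs.* There are at most $2\eta ct/\gamma$ such departures in expectation. Admissions exceed departures by at most $2\eta c/\gamma$. The expected fraction is therefore at most $6\eta M/\gamma$.
- *Blocks with at least $\gamma N$ arrivals and departures of victim flows.* These events have rate at most $3\eta N$ per tick. By Markov's inequality, the expected fraction is at most $3\eta M/\gamma$.

In total, an expected fraction of at most $2\gamma$ is discarded.

Consider a remaining block that consists of good times. The output rule has a turn in it and admits nothing. Thus fewer than $\gamma N$ victim links have room at that moment, and fewer than $2\gamma N$ have room at any time in the block.

Victim classes offer a fraction at least $1-\gamma$ of the traffic, and their arrivals are Poisson. The overall blocking over the horizon is therefore at least
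$$1-5\gamma-\phi-o(1),$$
where $\phi$ is the expected fraction of blocks that contain a time that is not good.

In steady state, take $t=c^3$. Each run has at most two blocks that straddle the ends of its good interval, so (2) gives $\phi=o(1)$. From the empty start, $\phi\le3/t+o(1)$. Taking $t_0=3/\gamma$ proves (c). *Q.E.D.*

## 5 Conclusion and Future Work

Large capacity makes fixed routing and optimal routing predictable. We have shown that it need not do so for shortest-feasible-path routing with path lists or a delay bound. In one fixed network, no algorithm can determine from the demand whether this rule asymptotically loses almost nothing or almost everything. The predictability that Lin and Shroff sought through optimization thus cannot be obtained in general by a better analysis of these schemes.

Three questions remain. (1) Does the result hold for WSP over all paths, with no delay bound? (2) Does it persist when paths are short, for example with only two-link alternates? (3) Which forms of trunk reservation make the limit computable on every topology?

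## 6 Appendix

### A Proof of Proposition 3

Measure rates per tick. The total rate of core events is bounded independently of $\delta,\theta,\eta,N$ and $c$. Each event prescribed in a sweep has rate at least 1.

The process $Z_p$ rises at rate at most 5 and, when positive, falls at rate 10. Hence $V=\sum_p(3/2)^{Z_p}$ has drift at most $-\frac56V+O(1)$. It follows that $\mathbf EV$ stays bounded, and that the return times of $Z$ to a fixed finite set have uniformly exponential tails.

From this set, with probability bounded below, the next tick contains filler arrivals that bring $Z$ to zero, followed by a sweep. This proves the last claim of the proposition. For a full sweep, the corresponding probability is at least $\theta$ times a constant that depends on $\delta$.

Since $Z=0$ at the end of a sweep, the times between the ends of selected sweeps are i.i.d. They have exponential tails and mean at most $1/(3\kappa)$, for some $\kappa$ that depends only on the list of rules. The same holds for full sweeps, with mean at most $1/(2\kappa'\theta)$.

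Noise events form a Poisson process of rate $O(\delta)$, which is below $\kappa/2$ for small $\delta$. Chernoff bounds now give (R1) and (R2), with a constant to spare, on any given interval except with probability $\exp(-\Omega(\ell))$. A union bound over intervals with integer endpoints, in ticks, gives them on all intervals.

For (R3), note that $z_p(0)\le4c$ and that $z_p$ has drift at most $-5$ per tick while positive. It therefore hits zero before time 1 with overwhelming probability. For every pair other than the ignition pair, the corresponding numbers are $2c$ and $-7$, so it hits zero before time $0.3$.

From the empty start, the first type flow must come from ignition, which requires $z_p=0$ for the ignition pair. Until then, this pair receives flows at total rate at most 11 per tick. With overwhelming probability it does not fill before time $0.3$. This proves (R3).

Statement (R4) follows from exponential holding-time tails and comparison with infinite-server queues.

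For (R5), observe that under the stated conditions the largest count $j$ in the ring cannot increase. With probability $\Omega((j/c)^r)$, the next tick begins with one departure from each type of the ring whose count is $j$. This lowers $j$. The expected number of ticks until the ring is empty, or the conditions end, is therefore
$$O\Big(\sum_{j\ge1}(c/j)^r\Big)=O(c^r).$$
Repeated use of Markov's inequality bounds the probability of lasting $c^{r-1}\ell/2$ time units by $\exp(-\Omega(\ell))$. A union bound over integer starting times completes the proof. *Q.E.D.*

### B Proof of Proposition 4

#### B.1 Growth of Rings

For a ring, let $\operatorname{low}$ be its smallest count. Let $\operatorname{ceil}$ be $\min(2\delta c,g_1)$ if its rules have the power guard, and $2\delta c$ otherwise. With time in ticks, put
$$S(t',t)=\kappa(t-t')+\#\{\text{arrivals of slow rules in }(t',t]\}.$$

**Lemma 6** *After $\sigma_0$, suppose that a sweep or full sweep contains the rules of a ring, and that the catalyst is positive throughout it. Then it either raises $\operatorname{low}$ or ends with $\operatorname{low}\ge\operatorname{ceil}$.*

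*Consequently, on $\mathcal R$, if a ring of fast rules has a positive catalyst on an interval $[t_1,t]$ after $\sigma_0$, then*
$$\operatorname{low}(t)\ge\min\Big\{\operatorname{low}(t_1)+S(t_1,t),\ \inf_{t_1\le t'\le t}\big[\operatorname{ceil}(t')+S(t',t)\big]\Big\}-\ell. \tag{3}$$

**Proof:** The rule for $g_1$ precedes all rules with a power guard. Hence $\operatorname{ceil}$ has its final value during the turns of the ring. Let $j$ be the initial value of $\operatorname{low}$, and suppose that $j<\operatorname{ceil}$.

If $k_1=j$ at its turn, then $k_1<k_r+K$, so a flow is admitted. In either case, $k_1>j$ afterwards. If $k_2=j$ at its turn, then $k_2<k_1$, so a flow is admitted. Continuing around the ring proves the first claim.

For (3), let $t'$ be the end of the last selected sweep in $[t_1,t]$ that fails to raise $\operatorname{low}$. Take $t'=t_1$ if there is none. After $t'$, each selected sweep raises $\operatorname{low}$, and each event of a type departure clock lowers it by at most one. Apply (R1) to $(t',t]$. *Q.E.D.*

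#### B.2 The Length of a Run

During a run, the watchdog has a positive catalyst. By (3), one time unit after the later of $\sigma_0$ and the start of the run, we have
$$f_1\ge\min(\kappa c,2\delta c)-\ell>\delta c.$$
This persists and prevents ignition for the rest of the run.

By (R5), the timer ring then empties within time $c^2\ell$, and the power ring within a further $c\ell$. Once $g_1=0$, no leader and no type in P5–P10 can be admitted. By (R4), these types vanish within time $\ell$, and the followers within another $\ell$. The run has then ended. If $\tau\ge\sigma+1$, the timer stays empty after $\tau$, so only $O(c\ell)$ time remains.

Between runs, the watchdog has zero catalyst. Unless an ignition comes first, it empties within time $c\ell$, and the next sweep causes an ignition. This proves Part 1.

Only a critical event can reduce some $w_i$ from 1 to 0. If the timer ring is nonempty and no critical event occurs for $D$ ticks, the two sweeps in that interval make all three counts positive.

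Suppose that there is no critical event in the first $D$ ticks of the run. Group the critical events into clusters whose successive gaps are shorter than $D$. Until $\tau$, each cluster starts with all three counts positive. Emptying the ring therefore takes three events in one cluster, and the first three lie within $2D$ ticks. This proves Part 2. *Q.E.D.*

### C Proof of Proposition 5

Measure time in ticks from $\sigma$, and put $T=2c^{0.81}$. We argue on $\mathcal R$ and exclude several events. Every probability bound below refers to the intersection of the event with $\mathcal R$, conditional on the history at $\sigma$.

#### C.1 Exceptional Events

For any fixed $t\ge2\ell$, (R2) shows that a leader has at most $t$ flows up to tick $t$. Its departures up to then are among the events of its first $\lfloor t\rfloor$ clocks. For the seven leaders, these form independent Poisson processes of rate at most $t/c$ per tick.

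A *coincidence* consists of departures of all four of $u_1,\dots,u_4$ within $8D$ ticks. Let $t_s$ be the first admission time of type $s$, and put $t_1=t_s+c^{0.45}$.

We exclude the following events. Events X2, X4 and X5 refer to $[0,T]$.

| | Event | Probability |
|---|---|---|
| X1 | The timer empties within $c$ ticks | $\tilde O(c^{-1})$ |
| X2 | Eight leader departures occur within $8D$ ticks | $\tilde O(T(T/c)^8)=\tilde O(c^{-0.71})$ |
| X3 | A coincidence occurs before $c^{0.79}$ | $\tilde O(c^{0.79}c^{-0.84})=\tilde O(c^{-0.05})$ |
| X4 | A departure of $u_5$ lies within $2c^{0.1}$ ticks of a coincidence | $\tilde O(Tc^{0.1}(T/c)^5)=\tilde O(c^{-0.04})$ |
| X5 | Departures of $u_6$ and $u_7$, at most $8D$ apart, lie within $2c^{0.25}$ ticks of a coincidence | $\tilde O(Tc^{0.25}(T/c)^6)=\tilde O(c^{-0.08})$ |
| X6 | A type flow admitted in $[t_s,t_1]$ departs by $t_1$ | $O(c^{0.45}c^{-0.55})=O(c^{-0.1})$ |

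The first bound follows from Part 2 of Proposition 4. The others follow by bounding the expected number of the configurations in question.

#### C.2 Exactly One Start Token

By (3), until the timer empties we have
$$g_1(t)\ge\min\{S(0,t),2\delta c\}-\ell. \tag{4}$$
For $D/2\le t\le T$, the right side exceeds the number of slow arrivals so far, and hence every $u_i$. Each interval of $D$ ticks in $[0,T]$ therefore contains an admission of each leader. Since X2 is excluded,
$$u_i(t)\ge\lfloor t/(8D)\rfloor-7\qquad(t\le T). \tag{5}$$

A follower is admitted only when $E_i<0$. Thus $E_i$ can rise to a positive value only through a departure of $u_i$. It cannot then stay positive for $8D$ ticks. Such an interval contains at least eight admissions of $u_i$ and at most seven departures, counting the one that made $E_i$ positive. Consequently, for $t\le T$,
$$E_i(t)=j>0\ \Longrightarrow\ u_i\text{ had at least }j\text{ departures in }[t-8D,t]. \tag{6}$$

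In particular, $E_1,\dots,E_4$ are never all at least 2, because X2 is excluded. Hence $s\le1$ on $[0,T]$.

#### C.3 The Start, Stop and Timeout Times

Call the end of a selected sweep *quiet* if all $E_i\ge0$ there. The total lag $\sum_i(u_i-v_i)^+$ is zero at time 0 and at quiet moments. It increases only at noise events, and by at most one each time. Every sweep that does not end quietly decreases it. By (R1), quiet moments occur at least once every $D$ ticks.

Let $J$ be a set of leaders. At a quiet moment, a *trial* for $J$ succeeds if the next core events are one departure of each leader in $J$, then $|J|$ arrivals of each filler class, and then a sweep. Throughout that sweep, $E_i\ge1$ for all $i\in J$.

If each leader has at least $U$ flows, a trial succeeds with conditional probability $\Omega((U/c)^{|J|})$. A trial uses a bounded number of core events, so an interval of $t\gg D$ ticks contains $\Omega(t/D)$ successive non-overlapping trials. The probability that they all fail is at most
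$$\exp\big(-\Omega\big((t/D)(U/c)^{|J|}\big)\big). \tag{7}$$

Apply (5) and (7) with $J=\{1,2,3,4\}$ on $[c^{0.81}/2,c^{0.81}]$. A successful trial admits a type $s$ flow if there is none. Together with (6) and the exclusion of X3, this gives
$$c^{0.79}\le t_s\le c^{0.81},$$
apart from an event of superpolynomially small probability. In particular $t_1\le T$.

Inspection of the guards shows that the types in P5–P10 are absent before $t_s$. On $[t_s,t_1]$, their counts are $O(c^{0.45})$ by (R2), and none of their flows departs because X6 is excluded. By (4), their power guards hold, and their caps are not reached. Also $s=1$ throughout this interval.

Let $t_{s'}$ and $t_b$ be the first admission times of $s'$ and $b_1$. Apply (7) after $t_s$ with $U=\Omega(c^{0.79}/D)$, first for $J=\{5\}$ and then for $J=\{6,7\}$. Apart from events of superpolynomially small probability,
$$c^{0.1}\le t_{s'}-t_s\le c^{0.22},\qquad c^{0.25}\le t_b-t_s\le c^{0.43}. \tag{8}$$
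The lower bounds follow from (6) and the exclusion of X4 and X5.

The total probability excluded so far is below $c^{-0.03}$. The rest of the proof is deterministic.

#### C.4 The Computation

Put $\Delta=t_{s'}-t_s$. On $[t_s,t_{s'})$, the input rings have catalyst 1. By Lemma 6, (R1) and (R2), at time $t_{s'}$ we have
$$\kappa\Delta-\ell\le x_1\le2\Delta+\ell,\qquad \kappa'\theta\Delta-\ell\le y_1\le2\theta\Delta+\ell.$$
From then until $t_1$, the catalyst is zero, $x_2\le x_1$ and $y_2\le y_1$. Hence $x_1$ and $y_1$ stay fixed.

Since $\Delta\ge c^{0.1}$, for large $c$ we obtain
$$\kappa/3\le\theta x_1/y_1\le3/\kappa'.$$
These constants do not depend on $\theta$. Thus there is $m_0$ such that, for $m\ge m_0$ and $Q=\lfloor x_1/y_1\rfloor$, the integer nearest to $\sqrt{\log_2Q}$ is $m$. For fixed $m$, the quotient $Q$ is bounded as $c\to\infty$.

No guard of the form $P_q>0$ or $P_q-C_j>0$ holds before $t_{s'}$. From $t_{s'}$ until $t_1$, induction on the admissions in P7 shows three facts:

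- $P_q$ is the indicator of the current state of the machine started from $(x_1,y_1)$;
- $C_j$ is the current value of its $j$-th counter;
- the only edge whose guards hold is the one that the machine takes next.

Each sweep therefore executes at least one instruction, until the machine halts.

If $m\in\mathcal H$, the machine halts after $O(c^{0.22})$ instructions. The next full sweep admits $h$, and the sweep after it admits $a_1$, if these admissions have not already occurred. All this happens by $t_s+O(c^{0.22}D)$, when $b_1$ is still zero by (8).

If $m\notin\mathcal H$, then $h=0$ and the acceptance ring is empty up to time $t_1$.

#### C.5 Persistence of the Outcome

Consider the timeout ring, and also the acceptance ring if $m\in\mathcal H$. Each is seeded by time $t_s+c^{0.43}$. The next sweep makes all three of its counts positive, and with them its catalyst. There are no departures from it before $t_1$, so Lemma 6 gives
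$$\operatorname{low}(t_1)\ge\kappa c^{0.45}/2.$$

Now substitute (4) into (3). For $t\ge t_1$, as long as the timer is nonempty and $\operatorname{low}$ has stayed positive,
$$\begin{aligned}
\operatorname{low}(t)&\ge\min\{\operatorname{low}(t_1)+S(t_1,t),\ S(0,t)-\ell,\ 2\delta c-\ell\}-\ell\\
&\ge\min\{S(t_1,t)+2,\ 3\delta c/2\}.
\end{aligned}\tag{9}$$
Here we used the additivity of $S$, and the fact that $\operatorname{low}(t_1)$ and $S(0,t_1)$ are much larger than $\ell$. Counts change by one at a time, so $\operatorname{low}$ cannot reach zero. Hence (9) holds until the timer empties.

Suppose that $m\notin\mathcal H$. The rule for $h$ is slow, its cap is $\delta c$, and $h(t_1)=0$. Thus
$$h(t)\le\min\{S(t_1,t),\delta c\}<b_1(t).$$
The acceptance ring is therefore never seeded, whatever departures do to the machine after $t_1$. It follows that $d=0$ until the timer empties.

Suppose that $m\in\mathcal H$. For $t\ge c$, we have $S(t_1,t)\ge\kappa(c-T)>3\delta c/2$. Then (4) and (9) give $g_1>\delta c$ and $a_1>\delta c$ until the timer empties.

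Since X1 is excluded, the run is correct in both cases. *Q.E.D.*

### D Realization in a Directed Graph

Number the links of Section 3 as $1,\dots,L$, and call them *original*. Make link $l$ an arc from a node $\alpha_l$ to a node $\beta_l$, with zero delay. Give each class its own source and destination. Number all list entries of all classes as $\rho=1,\dots,n$, increasing along each list, and put $A=L+n$.

Suppose that entry $\rho$ consists of the links $l_1<\dots<l_j$. Put $l_0=0$ and $l_{j+1}=L+1$. Let $\beta_0$ denote a node private to $\rho$, and let $\alpha_{L+1}$ denote the destination of its class.

For each consecutive pair $l<l'$ in this sequence, add a chain of new links from $\beta_l$ to $\alpha_{l'}$. We say that it has *color* $\rho$ and *span* $l'-l$. Give it
$$(l'-l)A\rho\ \text{ hops}\qquad\text{and total delay}\qquad(l'-l)(n-\rho)^2.$$

Finally, join the source of the class to $\beta_0$ by a private chain. Choose its length and delay so that the complete path of $\rho$ has $H+\rho$ hops and delay exactly $W$. Here $H$ and $W$ are large common constants, and $W$ is the delay bound.

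Give each new link twice the total capacity of the original links. Every source–destination path contains an original link, so new links are never full. The static routing of Theorem 1(a) also loads them to at most one half. Hop counts increase along each list, which realizes the list setting.

For the delay-bound setting, consider any source–destination path of a class. It begins with the private chain of some entry $\rho$ of that class. Let $\omega_{\rho'}$ be the total span of its chains of color $\rho'$, so that $\sum_{\rho'}\omega_{\rho'}=L+1$. Its delay is
$$W+\sum_{\rho'}\omega_{\rho'}(\rho'-\rho)^2-2(n-\rho)\sum_{\rho'}\omega_{\rho'}(\rho'-\rho).$$

If the path is not that of entry $\rho$, the first sum is positive. The delay bound then forces $\sum_{\rho'}\omega_{\rho'}(\rho'-\rho)\ge1$. The path consequently has at least $H+\rho+A-L>H+n$ hops, more than any listed path.

Every path of a victim class contains its victim link, so a victim flow never takes an unlisted path. Any other flow takes one only when its bypass is full.

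The bounds (R4) hold in this setting too. In stationarity they also hold on $[-\ell,c^4]$. Hence, from either the empty or the stationary start, with overwhelming probability no flow is on an unlisted path during $[0,c^4]$. On that event the network evolves exactly as in the list setting.

After any unlisted flows are deleted, the initial state satisfies the hypothesis of Proposition 3. The steady-state argument of Section 4.3 uses no other property of the initial state to bound the blocking over $[0,c^3]$. This proves Theorem 1 in the delay-bound setting. *Q.E.D.*

## References

[1] B. Baeumer and C. Kresin, "Undecidability of Stationarity for Signed ReLU Hawkes Processes," arXiv:2612.04766, 2026.

[2] D. Gamarnik, "On Deciding Stability of Constrained Homogeneous Random Walks and Queueing Systems," *Mathematics of Operations Research*, vol. 27, pp. 272–293, 2002.

[3] D. Gamarnik, "Computing Stationary Probability Distributions and Large Deviation Rates for Constrained Random Walks. The Undecidability Results," arXiv:math/0204268, 2002.

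[4] D. Gamarnik and D. Katz, "On Deciding Stability of Multiclass Queueing Networks under Buffer Priority Scheduling Policies," *Annals of Applied Probability*, vol. 19, pp. 2008–2037, 2009.

[5] R. J. Gibbens, P. J. Hunt, and F. P. Kelly, "Bistability in Communication Networks," in *Disorder in Physical Systems*, pp. 113–127, Oxford University Press, 1990.

[6] P. J. Hunt, "Pathological Behaviour in Loss Networks," *Journal of Applied Probability*, vol. 32, pp. 519–533, 1995.

[7] P. J. Hunt and T. G. Kurtz, "Large Loss Networks," *Stochastic Processes and their Applications*, vol. 53, pp. 363–378, 1994.

[8] F. P. Kelly, "Blocking Probabilities in Large Circuit-Switched Networks," *Advances in Applied Probability*, vol. 18, pp. 473–505, 1986.

[9] P. B. Key, "Optimal Control and Trunk Reservation in Loss Networks," *Probability in the Engineering and Informational Sciences*, vol. 4, pp. 203–242, 1990.

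[10] X. Lin and N. B. Shroff, "An Optimization Based Approach for Quality of Service Routing in High-Bandwidth Networks," Technical Report, Purdue University.

[11] G. Louth, M. Mitzenmacher, and F. Kelly, "Computational Complexity of Loss Networks," *Theoretical Computer Science*, vol. 125, pp. 45–59, 1994.

[12] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[13] S. Olesker-Taylor, "Metastability in Loss Networks with Dynamic Alternative Routing," arXiv:2008.08691, 2020.

[14] D. Soloveichik, M. Cook, E. Winfree, and J. Bruck, "Computation with Finite Stochastic Chemical Reaction Networks," *Natural Computing*, vol. 7, pp. 615–633, 2008.

[15] S. Zachary and I. Ziedins, "Loss Networks," arXiv:0903.0640, 2009.
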